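# Resampling the Bins: A Short Proof of the Hypergeometric Bounds for Probabilistic Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghriss (2025) bounds the expected Normalized Cut of a random clustering by Gauss hypergeometric polynomials. The proof averages within bins of vertices by Jensen's inequality, separates the bins by the generalized Hölder inequality, and evaluates the result by Euler's integral. We prove the same bound, in full generality, with one application of the arithmetic–geometric mean inequality and one integration by parts. The idea is to redraw all the vertices, with replacement, from a single random bin. The argument also determines when the bound is exact.

## 1 Introduction

Graph cuts such as the Normalized Cut (Shi and Malik, 2000) score a cluster by the weight of its boundary divided by its volume. When cluster memberships are random, the expected score can be optimized by gradient descent (Ghriss and Monteleoni, 2025). The obstacle is the random denominator.

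Ghriss (2025) controls this denominator with two theorems. The *hypergeometric bound* treats vertices of equal size. The *binned Hölder bound* treats arbitrary sizes and contains the first theorem as the case of one bin. Its proof has two layers of convexity, one inside the bins and one across them, followed by an evaluation through special functions.

We show that one layer is enough. We construct a random variable whose geometric mean is the integrand of the left side divided by the claimed bound, and whose arithmetic mean integrates to at most one.

This note makes three contributions:

- We prove both theorems at once, with a single use of the arithmetic–geometric mean (AM–GM) inequality and no use of Hölder's inequality.
- We read the hypergeometric series directly from an integration by parts, so the proof needs no facts about special functions.
- We obtain all cases of equality from the same argument.

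## 2 Preliminaries

Consider a graph on $n$ vertices with symmetric weights $W_{uv}\ge 0$, $W_{uu}=0$, and vertex sizes $s_u>0$. The volume-normalized cut of a vertex set $A$ is

$$
\operatorname{VolCut}(A)=\frac{\sum_{u\in A,\;v\notin A}W_{uv}}{\sum_{u\in A}s_u},
\qquad \operatorname{VolCut}(\emptyset)=0 .
$$

Unit sizes give the Ratio Cut, and degrees give the Normalized Cut.

We use AM–GM in the following form. If $Z$ is a positive random variable with finitely many values, then

$$
\exp \mathbb E[\log Z]\le \mathbb E[Z], \tag{1}
$$

with equality only when $Z$ is constant. To see this, take expectations in $\log y\le y-1$ with $y=Z/\mathbb E[Z]$.

### 2.1 Probabilistic Relaxation

Put each vertex $u$ into $A$ independently with probability $p_u$. Conditioning on the endpoints of each edge gives

$$
\mathbb E[\operatorname{VolCut}(A)]
=\sum_{u\ne v}W_{uv}\,p_u(1-p_v)\;
\mathbb E\left[\frac1{s_u+\sum_{l\ne u,v}s_l\mathbf 1_{\{l\in A\}}}\right].
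$$

Each expectation on the right has the form $\mathbb E[1/(q+X)]$, where $q>0$ and $X$ is a weighted sum of independent Bernoulli variables.

## 3 Proposed Method

Fix $m\ge1$, $q>0$, $\boldsymbol\alpha\in[0,1]^m$ and $\boldsymbol\beta\in(0,\infty)^m$. Let $X=\sum_{i=1}^m\beta_i r_i$ with independent $r_i\sim\operatorname{Bernoulli}(\alpha_i)$, and set

$$
g_i(t)=1-\alpha_i+\alpha_i t^{\beta_i},
\qquad
\mathcal I(q,\boldsymbol\alpha,\boldsymbol\beta)=\int_0^1t^{q-1}\prod_{i=1}^m g_i(t)\,dt .
$$

Both theorems are statements about $\mathcal I$. The following standard identity serves only to connect them to cuts (proof in Appendix A.1).

**Lemma 1 (Integral representation).** $\mathbb E[1/(q+X)]=\mathcal I(q,\boldsymbol\alpha,\boldsymbol\beta)$.

Write $(x)_k=x(x+1)\cdots(x+k-1)$, with $(x)_0=1$. For $a\in[0,1]$ and $\beta>0$, the *envelope* is

$$
\mathcal H_\beta(q;a,m)
=\frac1q\,{}_2F_1\!\left(-m,1;\frac q\beta+1;a\right)
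=\sum_{k=0}^m\frac{(-m)_k\,(a\beta)^k}{q(q+\beta)\cdots(q+k\beta)} . \tag{2}
$$

The last expression is the defining series of ${}_2F_1$, with $(1)_k$ cancelled against $k!$. Integration by parts gives its integral form (Appendix A.2).

**Lemma 2 (Envelope integral).** For $q,\beta>0$ and $a\in[0,1]$,

$$
\mathcal H_\beta(q;a,m)=\int_0^1t^{q-1}\,(1-a+at^\beta)^m\,dt .
$$

In particular, the envelope is positive.

We first state the bound for equal sizes. It is the case $d=1$, $\beta_1^\star=\beta$ of Theorem 2 below and needs no separate proof.

**Theorem 1 (Hypergeometric bound; Ghriss, 2025, Theorem 1).** If every $\beta_i$ equals $\beta$, and $\bar\alpha=\frac1m\sum_i\alpha_i$, then

$$
\mathcal I(q,\boldsymbol\alpha,\boldsymbol\beta)\le\mathcal H_\beta(q;\bar\alpha,m).
$$

### 3.1 Heterogeneous Degrees

Let $S_1,\dots,S_d$ be any partition of $\{1,\dots,m\}$ into nonempty bins. Write $m_j=|S_j|$ and $\bar\alpha_j=\frac1{m_j}\sum_{i\in S_j}\alpha_i$.

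**Theorem 2 (Binned bound; Ghriss, 2025, Theorem 2).** Suppose $0<\beta_j^\star\le\beta_i$ whenever $i\in S_j$, and put $H_j=\mathcal H_{\beta_j^\star}(q;\bar\alpha_j,m)$. Then

$$
\mathcal I(q,\boldsymbol\alpha,\boldsymbol\beta)\;\le\;\prod_{j=1}^d H_j^{\,m_j/m}. \tag{3}
$$

The form of (3) suggests the proof. The factor $H_j$ describes $m$ vertices that all behave like an average vertex of bin $j$, and its exponent is the fraction of vertices in that bin. We therefore choose a bin $J$ with probability proportional to its size, draw $m$ indices $i_1,\dots,i_m$ from it with replacement, and apply (1) to

$$
Z=\frac{g_{i_1}\cdots g_{i_m}}{H_J}.
$$

Every index is drawn once on average, which determines the geometric mean of $Z$. The draws are independent given $J$, which determines the arithmetic mean. Appendix A.3 gives the complete proof.

For example, take $S_1=\{1,2\}$ and $S_2=\{3\}$. Then $Z$ is uniform on a list of twelve numbers: the eight products $g_ug_vg_w/H_1$ with $u,v,w\in\{1,2\}$, and four copies of $g_3^3/H_2$. AM–GM for this list reads

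$$
\frac{g_1g_2g_3}{H_1^{2/3}H_2^{1/3}}
\le\frac23\cdot\frac{\big((g_1+g_2)/2\big)^3}{H_1}+\frac13\cdot\frac{g_3^3}{H_2}.
$$

Against $t^{q-1}dt$, the right side integrates to at most $\frac23+\frac13=1$.

### 3.2 The Envelope Gap

The bound can be exact only if $Z$ is constant. This yields the following description (Appendix A.4).

**Proposition 1 (Equality).** Equality holds in (3) if and only if one of the following holds:

1. every $\alpha_i$ is zero;
2. the $\alpha_i$ are all equal, and the $\beta_i$ and $\beta_j^\star$ all have one common value.

In particular, hard assignments need not close the gap. For $q=\beta=1$ and $\boldsymbol\alpha=(0,1)$, the two sides of Theorem 1 are $1/2$ and $7/12$. The zero-aware gap estimate of Ghriss (2025) vanishes on this example, so it is not an upper bound on the gap as stated. Neither theorem depends on that estimate.

## 4 Related Work

**The original proof.** The closest work is Ghriss (2025), which contains the only earlier proof of Theorem 2 that we know. We keep its integral $\mathcal I$ and its observation that $t^{\beta_i}\le t^{\beta_j^\star}$. The other steps compare as follows.

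| Step | Ghriss (2025) | This note |
|---|---|---|
| Average within bins | Jensen or AM–GM in each bin | One AM–GM |
| Separate the bins | Split the weight $t^{q-1}$ and apply the $d$-function Hölder inequality with exponents $m/m_j$ | No further step |
| Identify ${}_2F_1$ | Two substitutions, Euler's integral (quoted), and the gamma recurrence | One integration by parts |

Writing out the usual proof of Hölder's inequality inside the original argument would still leave two successive layers of AM–GM. Resampling is what reduces them to one.

**Sources of the ingredients.** Dividing by the integrals before applying AM–GM comes from the classical proof of Hölder's inequality (Hardy, Littlewood and Pólya, 1952). When all bins are singletons, our convexity step reduces to that proof. Applying AM–GM to a random monomial in which each variable has mean degree one is the argument Gurvits (2008, Fact 2.2) uses for doubly stochastic polynomials. Hoeffding (1963) already applied AM–GM to products of generating functions. Lemma 2 is a classical special case of Euler's integral. Our contribution is the choice of random monomial that gives (3) in one step.

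**Negative moments.** Lemma 1 follows the method of Chao and Strawderman (1972). For unit weights, Haeupler, Manasse and Talwar (2014, Lemma 4.1) use that method to bound $\mathbb E[1/(q+X)]$ by $1/(q-1+m\bar\alpha)$ when $q\ge1$. Ghriss and Monteleoni (2025) obtain $1/((m+1)\bar\alpha)$ when $q=1$.

**Convex comparison.** Hoeffding (1956, Theorem 3) showed that, for convex $f$,

$$
\mathbb E f(r_1+\dots+r_m)\le\mathbb E f(\operatorname{Bin}(m,\bar\alpha)).
$$

For extensions, see Ressel (1982) and Berg, Christensen and Ressel (1984, Chapter 7). With Lemmas 1 and 2, the choice $f(x)=1/(q+\beta x)$ gives Theorem 1, although the work then lies in the cited result.

Convexity of $f$ alone cannot give Theorem 2. Take the decreasing convex function $f(x)=\max(2^{-x},1/4)$ and two singleton bins with $(\alpha_1,\beta_1)=(\frac12,2)$ and $(\alpha_2,\beta_2)=(1,1)$. Then $\mathbb Ef(X)=3/8$, while the analogue of the right side of (3) is smaller:

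$$
\sqrt{\mathbb Ef\big(2\operatorname{Bin}(2,\tfrac12)\big)\cdot f(2)}
=\sqrt{\tfrac7{16}\cdot\tfrac14}=\frac{\sqrt7}{8}.
$$

## 5 Conclusion

The hypergeometric bounds for probabilistic cuts follow from comparing the geometric and arithmetic means of one resampled product. The proof covers all positive real sizes, all assignment probabilities and all partitions into bins.

**Future directions.** The geometric-mean calculation needs only that each index be drawn once on average. Other sampling schemes with this property may give tighter envelopes that remain cheap to evaluate.

**Limitations.** The original proof is already short, and the gain here is in the number of steps and prerequisites. The bound itself is unchanged, so we report no experiments. We do not treat the quantitative gap estimates or minibatch concentration results of Ghriss (2025).

## References

C. Berg, J. P. R. Christensen and P. Ressel (1984). *Harmonic Analysis on Semigroups*. Graduate Texts in Mathematics 100, Springer.

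M. T. Chao and W. E. Strawderman (1972). Negative moments of positive random variables. *J. Amer. Statist. Assoc.* 67, 429–431.

A. Ghriss (2025). Beyond spectral clustering: Probabilistic cuts for differentiable graph partitioning. arXiv:2511.02272; AISTATS 2026.

A. Ghriss and C. Monteleoni (2025). Deep clustering via probabilistic ratio-cut optimization. AISTATS 2025; arXiv:2502.03405.

L. Gurvits (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. *Electron. J. Combin.* 15, R66; arXiv:0711.3496.

B. Haeupler, M. Manasse and K. Talwar (2014). Consistent weighted sampling made fast, small, and easy. arXiv:1410.4266.

G. H. Hardy, J. E. Littlewood and G. Pólya (1952). *Inequalities*, 2nd edition. Cambridge University Press.

W. Hoeffding (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 713–721.

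W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

P. Ressel (1982). A general Hoeffding type inequality. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 61, 223–235.

J. Shi and J. Malik (2000). Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Mach. Intell.* 22, 888–905.

## Appendix A: Proofs

Sections A.2 and A.3, together with (1), form the whole proof of both theorems.

### A.1 Integral Representation: Proof of Lemma 1

Independence gives $\mathbb E[t^X]=\prod_i g_i(t)$ for $t\in(0,1]$. Average the identity $1/(q+X)=\int_0^1t^{q-1}t^X\,dt$ over the finitely many values of $X$. ∎

### A.2 Envelope Integral: Proof of Lemma 2

Call the integral $K(q,m)$, so that $K(q,0)=1/q$. The function $t^q(1-a+at^\beta)^m$ equals $0$ at $t=0$ and $1$ at $t=1$. For $m\ge1$, integration by parts therefore gives

$$
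K(q,m)=\frac1q-\frac{ma\beta}{q}\,K(q+\beta,m-1).
$$

Unrolling this recurrence down to $m=0$ yields

$$
K(q,m)=\frac1q-\frac{m\,a\beta}{q(q+\beta)}+\frac{m(m-1)(a\beta)^2}{q(q+\beta)(q+2\beta)}-\cdots,
$$

which is the finite sum (2). ∎

### A.3 Binned Bound: Proof of Theorems 1 and 2

Choose $J$ with $\Pr(J=j)=m_j/m$. Given $J$, draw $i_1,\dots,i_m$ independently and uniformly from $S_J$. Each $i_k$ is uniform on $\{1,\dots,m\}$, since it equals a given $i\in S_j$ with probability $\frac{m_j}{m}\cdot\frac1{m_j}$.

For $t\in(0,1]$, let $Z_t=g_{i_1}(t)\cdots g_{i_m}(t)/H_J$, which is positive. Then

$$
\begin{aligned}
\frac{\prod_i g_i(t)}{\prod_j H_j^{\,m_j/m}}
=\exp\mathbb E[\log Z_t]
\;\le\;\mathbb E[Z_t]
&=\sum_j\frac{m_j}{m\,H_j}\Big(\frac1{m_j}\sum_{i\in S_j}g_i(t)\Big)^{m}\\
&\le\sum_j\frac{m_j}{m\,H_j}\big(1-\bar\alpha_j+\bar\alpha_jt^{\beta_j^\star}\big)^{m}.
\end{aligned}
\tag{4}
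$$

The four steps use, in order, the uniformity of each draw, inequality (1), independence given $J$, and $t^{\beta_i}\le t^{\beta_j^\star}$.

Integrate against $t^{q-1}dt$. The left side becomes $\mathcal I/\prod_jH_j^{m_j/m}$, and by Lemma 2 the right side becomes $\sum_j m_j/m=1$. This proves Theorem 2, and hence Theorem 1. ∎

### A.4 Equality: Proof of Proposition 1

In either listed case, Lemma 2 gives $H_j=\mathcal I$ for every $j$, so equality holds.

Conversely, suppose (3) is an equality. By continuity, both inequalities in (4) are equalities for every $t\in(0,1]$. In particular, each $Z_t$ is a constant random variable.

For every $j$ and every $i\in S_j$, the outcome $i_1=\dots=i_m=i$ has positive probability. Hence $g_i(t)^m/H_j$ is the same for all such pairs $(i,j)$. Setting $t=1$ shows that the $H_j$ coincide, so the functions $g_i$ coincide as well. Letting $t\to0$ shows that the $\alpha_i$ have a common value $a$.

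If $a=0$, we are in the first case. If $a>0$, equality of the $g_i$ forces the $\beta_i$ to coincide. Equality in the last step of (4) at $t=1/2$ then forces every $\beta_j^\star$ to equal their common value. ∎
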